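\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ErrI}{\mathrm{Err}_{\mathrm{I}}}
\newcommand{\ErrII}{\mathrm{Err}_{\mathrm{II}}}

\title{An Elementary Proof of the Threshold Rule for Edit Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correcting an AI system's responses yields useful training data, but each review has a cost and many reviews change nothing. Mirrokni, Kiyani, Pappas, and Hassani model the choice of what to review as \emph{Edit Discovery Optimization} (EDO). Their main theorem says that every optimal policy compares the probability of an edit with an affine function of the review cost. Their proof uses strong duality and the KKT conditions in $L^\infty$. We give a short proof of the full theorem that invokes no duality or separation theorem. It rests on one observation: no policy within budget can find more edits than an optimal policy without selecting more often. The confirmation constraint can therefore be replaced by a cap on the selection rate, and each coefficient of the threshold then comes from mixing two policies. The argument allows atoms, ties, zero tolerance, and costs with infinite mean. We also shorten the proof of the accompanying online guarantee.
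\end{abstract}

\section{Introduction}

Deployed AI systems produce far more responses than anyone can check. An \emph{editor}, such as a human expert or a stronger model, can turn a faulty response into a training example. Its effort is wasted, however, on responses that it merely confirms. \citet{mirrokni2026} ask for the selection policy that leaves the lowest rate of needed edits among skipped responses, given a limit on the confirmation rate and a budget. They prove that every optimal policy is a cost-adjusted threshold rule, and they model their online algorithm, EDIT, on that rule.

The rule is simple, but its proof takes some work. The objective and the confirmation constraint are ratios, so both are first linearized. The resulting program need not have a strictly feasible point. After three degenerate cases are set aside, such a point is constructed, strong duality is invoked, and the multipliers are converted into thresholds. This leads to our question:

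\begin{center}
\emph{Can the threshold rule be obtained just by comparing an optimal policy with other policies?}
\end{center}

It can, in three steps. First, we show that an optimal policy finds the most edits among all affordable policies that select no more often than it does. This removes both ratios at once. Second, we price the selection rate and the cost in turn, using a lemma about mixtures of two points. The two prices are the intercept and the slope of the threshold. Third, we compare the optimal policy with the threshold rule pointwise.

\paragraph{Contributions.}
\begin{itemize}
\item We give a self-contained proof of Theorem~1 of \citet{mirrokni2026}, for every optimal policy and under the original hypotheses. Its only auxiliary result is Lemma~\ref{lem:mix}, which we prove in a few lines.
\item We reprove their online guarantee, Theorem~2, without the induction that bounds the adaptive threshold. This is a smaller simplification, and it gives a slightly better constant.
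\end{itemize}

\section{Related Work}

The closest work is \citet[Appendix~B]{mirrokni2026}, which contains the only earlier proofs of the two theorems that we know. Our contribution to the population theorem is the reduction to a cap on the selection rate. The other ingredients are classical, and we credit them here.

\paragraph{Threshold rules without costs.}
The two errors in EDO are the marginal false discovery and false non-discovery rates of multiple testing. Without a budget, thresholding the posterior is optimal for this pair \citep{sun2007,he2014}. \citet{singh2021} obtain randomized threshold classifiers for general monotone measures of the confusion matrix. Our first step uses the same kind of monotonicity. Those results do not treat item-dependent budget costs, under which the posterior alone no longer determines the ranking.

\paragraph{Selection under several constraints.}
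Our last step is the pointwise comparison of \citet{neyman1933}. \citet{dantzig1951} studied when the threshold form is necessary under several linear constraints. More recently, \citet{cerulli2026} derived an affine threshold for a linear objective under a budget and a minimum coverage requirement, assuming Slater's condition and using strong duality. Lemma~\ref{lem:mix} is the affine, one-constraint case of the multiplier theorem of \citet{slater1950}. We prove it by the comparison of slopes familiar from the one-dimensional extension step of the Hahn--Banach theorem.

\paragraph{Online control.}
Telescoping the updates of a bounded threshold is the method of \citet{gibbs2021}, which \citet{mirrokni2026} adapt to EDIT. We use it too, and change only where the sum stops.

\section{Fundamentals of Edit Discovery}

This section recalls the model of \citet{mirrokni2026}, states their theorem, and explains the simplification. Complete proofs are in Appendix~\ref{app:proofs}.

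\subsection{Problem Formulation}

Let $Z\in\mathcal Z$ be a random interaction, and let $A\in\{0,1\}$ indicate whether the editor would change its response. Write $\eta(z)=\Pr[A=1\mid Z=z]$. The cost of review is a measurable function $c:\mathcal Z\to(0,\infty)$, which need not be integrable. We omit the argument $Z$ inside expectations.

\paragraph{Policies and errors.}
A policy is a measurable map $\pi:\mathcal Z\to[0,1]$. Given $Z$, it selects the interaction ($S_\pi=1$) with probability $\pi(Z)$, independently of $A$, and otherwise skips it ($S_\pi=0$). Its errors are
\[
\ErrI(\pi)=\Pr[A=0\mid S_\pi=1],
\qquad
\ErrII(\pi)=\Pr[A=1\mid S_\pi=0],
\]
where $0/0$ is read as $0$. For a tolerance $\varepsilon\in[0,1)$ and a budget $B\in[0,\infty)$, the problem is
\begin{equation}
\tag{EDO}\label{eq:edo}
\underset{\pi}{\text{minimize}}\quad \ErrII(\pi)
\qquad\text{subject to}\qquad
\ErrI(\pi)\le\varepsilon,\quad \E[\pi c]\le B.
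\end{equation}

\paragraph{Selection rate, discoveries, and cost.}
Set $p=\E[\eta]$ and
\[
M(\pi)=\E[\pi],\qquad D(\pi)=\E[\pi\eta],\qquad C(\pi)=\E[\pi c].
\]
Conditioning on $Z$ gives $M(\pi)=\Pr[S_\pi=1]$ and $D(\pi)=\Pr[S_\pi=1,A=1]$. Hence $0\le p-D(\pi)\le 1-M(\pi)$, and
\begin{equation}\label{eq:errors}
\ErrI(\pi)\le\varepsilon\iff D(\pi)\ge(1-\varepsilon)M(\pi),
\qquad\qquad
\ErrII(\pi)=\frac{p-D(\pi)}{1-M(\pi)}.
\end{equation}

\subsection{Optimal Policy in the Population Regime}

\begin{theorem}[Optimal population policy; \citealp{mirrokni2026}]\label{thm:population}
For every solution $\pi^\star$ of \eqref{eq:edo}, there are constants $\alpha^\star,\beta^\star\in[0,\infty)$ such that, almost surely,
\[
\pi^\star(Z)=
\begin{cases}
1 & \text{if } \eta(Z)>\alpha^\star+\beta^\star c(Z),\\
0 & \text{if } \eta(Z)<\alpha^\star+\beta^\star c(Z).
\end{cases}
\]
\end{theorem}

The policy may randomize where equality holds. As in the original proof, the conclusion holds almost surely, since \eqref{eq:edo} ignores changes on null sets.

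The idea can be read from \eqref{eq:errors}. Raising $D$ without raising $M$ preserves the Type-I constraint and strictly lowers the Type-II error. Therefore $\pi^\star$ also solves
\begin{equation}\label{eq:cap}
\underset{\pi}{\text{maximize}}\quad D(\pi)
\qquad\text{subject to}\qquad
M(\pi)\le M(\pi^\star),\quad C(\pi)\le B.
\end{equation}

The gain comes from the cap on $M$. The linearized Type-I constraint may hold strictly for no policy at all, as happens whenever $\varepsilon=0$. In \eqref{eq:cap}, by contrast, the policy that selects nothing satisfies both constraints strictly as soon as $M(\pi^\star)>0$. Moreover, the three integrands $\eta$, $1$, and $c$ are exactly the three terms of the threshold rule. Table~\ref{tab:compare} lists the work that this saves.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:population}.}\label{tab:compare}
\begin{tabular}{lll}
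\toprule
& \citet{mirrokni2026} & This paper\\
\midrule
Ratios & linearized separately & removed by one comparison\\
Separate cases & $M(\pi^\star)=1$;\ $B=0$;\ $\Pr[\eta>1-\varepsilon]=0$ & $M(\pi^\star)=0$\\
Strictly feasible policy & built by truncation and scaling & $\pi=0$\\
Results used without proof & strong duality and KKT in $L^\infty$ & none\\
Threshold coefficients & computed from multipliers and optimal value & the two prices themselves\\
\bottomrule
\end{tabular}
\end{table}

Our argument also needs no topology on policies. The original treats $C$ as a continuous functional on $L^\infty$, which requires $\E[c]<\infty$, so it needs a small adjustment for costs with infinite mean. The proof here includes that case.

\section{Online Edit Discovery}

In round $t=1,\dots,T$, a finite batch arrives with scores $s_{t,i}\in[0,1]$, costs $c_{t,i}>0$, hidden labels $A_{t,i}\in\{0,1\}$, and a budget $B_t\ge0$. The scores may be learned in any way. Starting from $\alpha_1=0$, with stepsize $\gamma>0$, the EDIT policy of \citet{mirrokni2026} sets
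\begin{align*}
\beta_t&=\inf\Bigl\{\beta\ge0:\ \sum_i c_{t,i}\1\{s_{t,i}>\alpha_t+\beta c_{t,i}\}\le B_t\Bigr\},
&
\pi_{t,i}&=\1\{s_{t,i}>\alpha_t+\beta_t c_{t,i}\},\\
e_t&=\frac{\sum_i\pi_{t,i}(1-A_{t,i})}{\max\{1,\sum_i\pi_{t,i}\}},
&
\alpha_{t+1}&=\max\{0,\ \alpha_t+\gamma(e_t-\varepsilon)\}.
\end{align*}
Here $e_t\in[0,1]$ is the confirmation rate in round $t$. Its average over rounds is the online Type-I error.

\begin{theorem}[Online constraint guarantee]\label{thm:online}
On every stream, $\sum_i\pi_{t,i}c_{t,i}\le B_t$ for each $t$, and
\[
\frac1T\sum_{t=1}^T e_t\le\varepsilon+\frac{1+\gamma(1-\varepsilon)}{\gamma T}.
\]
\end{theorem}

This implies Theorem~2 of \citet{mirrokni2026}, where the numerator is $1+\gamma$. The proof needs a bound on the threshold only in the last round with a confirmation. In that round the threshold is below one, because something was selected.

\section{Conclusion and Limitations}

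An optimal edit-discovery policy finds as many edits as its own selection rate and the budget allow. The two coefficients of its threshold are the prices of these two resources, and both can be obtained by mixing pairs of policies.

Like the original, Theorem~\ref{thm:population} describes a given optimizer. The cap in \eqref{eq:cap} depends on that optimizer, so the reduction is not by itself an algorithm. Theorem~\ref{thm:online} controls cost and confirmations, and gives no bound on missed edits.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:population}}

\begin{lemma}[Two-point mixing]\label{lem:mix}
Let $f,g$ be real-valued affine functions on a convex set $K$. Suppose that $g<0$ somewhere and that $f\le0$ wherever $g\le0$. Then $f\le\lambda g$ on $K$ for some $\lambda\in[0,\infty)$.
\end{lemma}

\begin{proof}
Take $\lambda=\inf\{f(x)/g(x):x\in K,\ g(x)<0\}$. Then $0\le\lambda<\infty$, and $f\le\lambda g$ wherever $g\le0$. Now let $g(y)>0$. For any $x$ with $g(x)<0$, mix $x$ and $y$ with weights proportional to $1/|g(x)|$ and $1/g(y)$. At this mixture $g=0$, so $f\le0$, which says that $f(y)/g(y)\le f(x)/g(x)$. Taking the infimum over $x$ gives $f(y)\le\lambda g(y)$.
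\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:population}]
Write $M^\star,D^\star,C^\star$ for the values of $M,D,C$ at $\pi^\star$. If $M^\star=0$, then $\pi^\star=0$ almost surely, and we take $\alpha^\star=1$, $\beta^\star=0$. So assume $M^\star>0$. Since $c>0$, we then have $B\ge C^\star>0$.

\medskip\noindent
\emph{Step 1: $\pi^\star$ solves \eqref{eq:cap}.}
Suppose that $M(\pi)\le M^\star$ and $C(\pi)\le B$, but $D(\pi)>D^\star$. Then
\[
D(\pi)>D^\star\ge(1-\varepsilon)M^\star\ge(1-\varepsilon)M(\pi),
\]
so $\pi$ is feasible for \eqref{eq:edo}. Also
\[
0\le p-D(\pi)<p-D^\star\le1-M^\star\le1-M(\pi).
\]
By \eqref{eq:errors}, $\ErrII(\pi)<\ErrII(\pi^\star)$, which contradicts optimality.

\medskip\noindent
\emph{Step 2: the two prices.}
By Step~1, Lemma~\ref{lem:mix} applies on $\{\pi:C(\pi)\le B\}$ to $f=D-D^\star$ and $g=M-M^\star$, which is negative at $\pi=0$. It gives $\alpha^\star\ge0$ such that
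\[
F(\pi):=D(\pi)-D^\star-\alpha^\star\bigl(M(\pi)-M^\star\bigr)\le0
\qquad\text{whenever } C(\pi)\le B.
\]
The lemma therefore applies again, on $\{\pi:C(\pi)<\infty\}$, to $f=F$ and $g=C-B$, which is also negative at $\pi=0$. It gives $\beta^\star\ge0$ with $F(\pi)\le\beta^\star(C(\pi)-B)\le\beta^\star(C(\pi)-C^\star)$. In terms of $w=\eta-\alpha^\star-\beta^\star c$, this yields
\begin{equation}\label{eq:compare}
\E[(\pi-\pi^\star)w]\le0
\qquad\text{whenever } C(\pi)<\infty.
\end{equation}

\medskip\noindent
\emph{Step 3: comparison with the threshold rule.}
For an integer $n\ge1$, let $\pi$ equal $\1\{w>0\}$ on $\{c\le n\}$ and $\pi^\star$ elsewhere. Then $C(\pi)\le n+B$, and $(\pi-\pi^\star)w\ge0$ everywhere. By \eqref{eq:compare}, this product vanishes almost surely. Thus $\pi^\star=\1\{w>0\}$ almost surely on $\{w\ne0,\ c\le n\}$. Since $c$ is finite, the union of these sets over $n$ is $\{w\ne0\}$.
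\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

\begin{proof}
The finite sum in the definition of $\beta_t$ is right-continuous in $\beta$ and vanishes for large $\beta$. The infimum is therefore attained, which gives the budget constraint.

If every $e_t$ is zero, the error bound is immediate. Otherwise let $\tau$ be the last round with $e_\tau>0$. Some item $i$ is selected in that round, so $\alpha_\tau<s_{\tau,i}\le1$. Summing $e_t\le\varepsilon+(\alpha_{t+1}-\alpha_t)/\gamma$ over $t<\tau$, and using $\alpha_1=0$ and $e_\tau\le1$, gives
\[
\sum_{t=1}^T e_t
\le(\tau-1)\varepsilon+\frac{\alpha_\tau}{\gamma}+1
\le T\varepsilon+\frac1\gamma+1-\varepsilon.
\]
Dividing by $T$ completes the proof.
\end{proof}

\end{document}
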